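# Manifold Neural Networks Back on Graphs: The Optimal Rates With and Without Edge Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manifold neural network (MNN) is run in practice by replacing the Laplace–Beltrami operator in its filters with a graph Laplacian. Existing theory bounds the resulting error for particular graphs. We determine the best rate that any graph can achieve. On every closed $d$-dimensional manifold, for smooth nonlinearities and inputs, the optimal rate over undirected graphs with $n$ nodes and nonnegative weights is $n^{-2/d}$. Over directed graphs it is $n^{-3/d}$. Hence symmetric discretizations lose a full order, although the operator being discretized is self-adjoint. The optimal directed graphs have bounded out-degree and are computed from the point cloud. On random samples they attain $(\log n/n)^{3/d}$ at every node. When the filters are also sampled in time, the undirected barrier persists, while directed graphs reach an exponent independent of the dimension.

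**Index Terms:** Manifold neural networks, graph Laplacians, directed graphs, optimal convergence rates

## I. Introduction

Learning from point clouds, meshes and sensor fields requires convolutions on curved domains. Wang, Ruiz and Ribeiro [1] define them by integrating the heat flow of a manifold against an impulse response, and stack them with point-wise nonlinearities to form MNNs. To run an MNN, they sample $n$ points and substitute the Laplacian of a Gaussian kernel graph [2] for the Laplace–Beltrami (LB) operator. This gives a graph neural network, and their main result is its convergence to the MNN for bandlimited inputs.

The value of the manifold model depends on how large this graph must be. The Gaussian graph is only one option, since a designer may move the nodes and choose every weight. We ask how accurate the best graph on $n$ nodes is.

The answer depends on whether edges have directions. No undirected graph converges faster than $n^{-2/d}$, and no directed graph converges faster than $n^{-3/d}$. Both lower bounds hold for a fixed single-layer network with a fixed bandlimited input, even if the graph is designed with full knowledge of the manifold, the network and the input. Both rates are attained on every closed manifold, by graphs that serve all smooth networks and inputs at once. Accuracy $\epsilon$ therefore costs on the order of $\epsilon^{-d/2}$ nodes with undirected edges and $\epsilon^{-d/3}$ with directed edges.

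Related works give upper bounds for specific graphs. Up to logarithms, these include $n^{-2/(d+6)}$ for MNNs [3] and $n^{-1/(d+4)}$ for eigenpairs [5]; see also [4], [6]. The minimax rate $n^{-2/(d+4)}$ of [7] is statistical, and concerns an operator that depends on an unknown density. In numerical analysis, barriers in the tradition of Godunov [8] limit the *truncation error* of a nonnegative diffusion stencil to second order [9]. They do not settle our question, because outputs can be more accurate than the truncation error [10]. Indeed, our directed graphs are nonnegative schemes of third order. The closest analogue we know of our undirected barrier is the sign of the fourth-order dispersion coefficient in periodic media [11]. Our lower bounds use Korovkin-type test functions [12] and a stationary pair as in Stein's method [13]. Our constructions use designs on manifolds [14], the walk on spheres [15], positive moment-matching stencils [16] and local polynomial fitting [17].

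Section II defines the networks and graphs. Section III states the optimal rates, and Section IV treats filters sampled in time. Section V works out an example, and Section VI concludes. The proofs are in the Appendix.

## II. Manifold Convolution and Neural Networks

### A. Preliminary Definitions

Let $\mathcal M\subset\mathbb R^N$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. Let $\mu$ be its normalized volume. The LB operator $\mathcal L=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and orthonormal eigenfunctions $\phi_j$. A signal is *bandlimited* if it is a finite combination of the $\phi_j$. We write $|x-y|$ for Euclidean distance. Constants $c,C>0$ may change between lines, and never depend on the graph or on $n$.

### B. Manifold Filters and Networks

**Definition 1 (Manifold filter [1]).** Given a finite signed measure $\tilde h$ on $[0,\infty)$, the filter and its frequency response are
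$$\mathbf h(\mathcal L)=\int e^{-t\mathcal L}\,\tilde h(dt),\qquad \hat h(\lambda)=\int e^{-t\lambda}\,\tilde h(dt).$$

Using measures covers both the integrable impulse responses and the discrete taps of [1]. Given a finite set of filters $\mathbf H$ and a nonlinearity $\sigma$, the MNN $\mathbf\Phi(\mathbf H,\mathcal L,f)$ starts from $f_0=f$ and computes finitely many layers
$$f_l^p=\sigma\Big(\sum_q\mathbf h_l^{pq}(\mathcal L)f_{l-1}^q\Big).$$
We call the network *smooth* if $\sigma\in C^\infty(\mathbb R)$.

### C. Networks on Graphs

**Definition 2 (Graph on a manifold).** A directed graph on $\mathcal M$ consists of nodes $x_1,\dots,x_n\in\mathcal M$, not necessarily distinct, and weights $w_{ij}\ge0$. Its Laplacian is
$$[\mathbf L_n\mathbf v]_i=\sum_jw_{ij}(v_i-v_j).$$
We equip it with any probability vector $\pi$ such that $\pi^\top\mathbf L_n=0$. One always exists. The graph is *undirected* if $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j$.

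Undirected graphs include symmetric weights with uniform $\pi$, as in [1], and their random-walk normalizations. We use the norms
$$\|\mathbf v\|=\Big(\sum_i\pi_iv_i^2\Big)^{1/2}\le\|\mathbf v\|_\infty=\max_i|v_i|,$$
maximized over features when there are several. For uniform $\pi$, the first is the norm of [1]. The matrix $e^{-t\mathbf L_n}$ is the transition matrix of the random walk with jump rates $w_{ij}$, so it is a contraction in both norms.

Let $[\mathbf P_nf]_i=f(x_i)$. Replacing $\mathcal L$ by $\mathbf L_n$ in every filter produces the error
$$\mathbf E_n=\mathbf\Phi(\mathbf H,\mathbf L_n,\mathbf P_nf)-\mathbf P_n\mathbf\Phi(\mathbf H,\mathcal L,f).$$

## III. Discretization in the Space Domain

### A. Limits That Hold for All Graphs

The obstruction is already present in finitely many eigenfunctions.

**Proposition 1.** There are $J$ and $c>0$, depending only on $\mathcal M$, with the following property. Suppose a graph with $n$ nodes has vectors $\mathbf v_0,\dots,\mathbf v_J$ such that
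$$\|\mathbf v_j-\mathbf P_n\phi_j\|\le\epsilon,\qquad\|\mathbf L_n\mathbf v_j-\lambda_j\mathbf v_j\|\le\epsilon.\tag{1}$$
Then $\epsilon\ge cn^{-3/d}$. If the graph is undirected, then $\epsilon\ge cn^{-2/d}$.

*Proof.* See Appendix A.

Proposition 1 assumes nothing about degrees, edge lengths or the size of the weights. In particular, it limits the convergence of the first $J+1$ eigenpairs for every graph in Definition 2. For networks it has the following consequence.

**Theorem 1 (Lower bounds).** Suppose $|\sigma(a)-\sigma(b)|\ge c_0|a-b|$ on some open interval, with $c_0>0$. There is a bandlimited input $f=(f^0,\dots,f^J)$ for which the single-layer network $f^j\mapsto\sigma(\mathbf h(\mathcal L)f^j)$ satisfies the following.

1. If $\tilde h$ is any probability measure other than the point mass at $0$, then every undirected graph with $n$ nodes has $\|\mathbf E_n\|\ge cn^{-2/d}$.
2. If $\tilde h(dt)=e^{-t}dt$, then every directed graph with $n$ nodes has $\|\mathbf E_n\|\ge cn^{-3/d}$.

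*Proof.* See Appendix B.

The hypothesis holds for ReLU and for every nonconstant smooth nonlinearity.

### B. Optimal Undirected Graphs

**Theorem 2.** For all large $n$ there is a graph with $n$ nodes and symmetric weights such that, for every smooth network and smooth input,
$$\|\mathbf E_n\|_\infty\le Cn^{-2/d}.$$
The constant depends only on $\mathcal M$, the network and the input.

*Proof.* See Appendices C and D.

This is a kernel graph like that of [1]. The Gaussian is replaced by a bandlimited kernel, and the random sample by an equal-weight quadrature rule.

### C. Optimal Directed Graphs

The directed construction works on any sufficiently dense point cloud.

**Theorem 3.** There is $\rho_0>0$, depending only on $\mathcal M$, with the following property. Let $X\subset\mathcal M$ be finite, and suppose every point of $\mathcal M$ is within distance $\rho\le\rho_0$ of $X$. Then there is a directed graph with node set $X$ and out-degree at most $\binom{d+4}{4}$ such that, for every smooth network and smooth input,
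$$\|\mathbf E_n\|_\infty\le C\rho^3.$$
The weights are determined from $X$, $d$ and $\rho$, without other knowledge of $\mathcal M$. The constant depends only on $\mathcal M$, the network and the input.

*Proof.* See Appendices C and E.

Well-spread sets of $n$ points have $\rho\le Cn^{-1/d}$. Theorems 1–3 therefore identify the best rates at which a sequence of graphs can realize all smooth networks on all smooth inputs.

| Graphs with $n$ nodes | Optimal rate |
|---|---|
| Undirected | $n^{-2/d}$ |
| Directed | $n^{-3/d}$ |

Suppose instead that $X$ is an i.i.d. sample from a density bounded below. A union bound over a cover by small balls gives $\rho\le C(\log n/n)^{1/d}$ with probability at least $1-1/n$. Theorem 3 then gives the rate $(\log n/n)^{3/d}$. For surfaces the exponent is $3/2$, compared with $1/4$ in the bound of [3] for Gaussian graphs.

## IV. Discretization in the Time Domain

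The architecture implemented in [1] uses *unit-step filters* $\sum_{k<K}h_ke^{-k\mathcal L}$. Theorem 1(1) covers the filter $e^{-\mathcal L}$, and Theorems 2 and 3 cover all unit-step filters. The optimal undirected rate for this architecture is thus still $n^{-2/d}$, and directed graphs still beat it. In high dimension they do much better.

**Proposition 2.** Let $0<\alpha<1/4$. For all large $n$ there is a directed graph with at most $n$ nodes such that $\|\mathbf E_n\|\le Cn^{-\alpha}$ for every smooth network with unit-step filters and every smooth input.

*Proof.* See Appendix F.

For unit-step filters in the mean-square norm, the decay of the exponent with the dimension is therefore caused by symmetry of the graph. Proposition 2 also shows that, for $d>12$, the filter in Theorem 1(2) cannot be replaced by $e^{-\mathcal L}$.

## V. An Example on the Circle

Place *hubs* at spacing $2a$ around a circle. Give the hub at $x$ two *relays* of its own, at $x+a$ and $x-a$. The hub points to each of its relays with weight $a^{-2}$. The relay at $x\pm a$ points to the hubs at $x\pm2a$, $x$ and $x\mp2a$ with respective weights
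$$\frac5{8a^2},\qquad\frac2{8a^2},\qquad\frac1{8a^2}.$$

For a smooth $u$, call $[-\mathbf L_n\mathbf P_nu]_i-u''(x_i)$, divided by the total outgoing weight, the *defect* at node $i$. Up to $O(a^5)$, Taylor expansion gives
$$\text{hub: }\ \frac{a^4}{24}u^{(4)}(x),\qquad\text{relays: }\ \mp\frac{a^3}2u'''(x\pm a)+\frac{11a^4}{24}u^{(4)}(x).$$
A walk leaving a hub visits one of its two relays and then reaches a hub. Its expected total defect is
$$\frac{1-12+11}{24}\,a^4u^{(4)}(x)+O(a^5)=O(a^5).$$
There are about $a^{-2}$ such trips per unit time, which accounts for an error of order $a^3$. The last step of Appendix E makes this accounting rigorous.

The cancellation occurs because a relay records the direction from which the walk arrived. Theorem 1 shows that no undirected graph can reproduce the resulting accuracy.

## VI. Conclusion

We have determined the optimal rates at which graph Laplacians realize smooth MNNs: $n^{-2/d}$ for undirected graphs and $n^{-3/d}$ for directed graphs. The lower bounds rely on nonnegative weights, and do not apply to signed stencils or spectral methods. They cover ReLU, but we have not proved matching upper bounds for deep ReLU networks. The exact directed exponent for networks restricted to unit-step filters also remains open.

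## Appendix

We write $\mathbf L=\mathbf L_n$ and $\mathbf P=\mathbf P_n$. By stationarity, no edge leaves the support of $\pi$. In Appendices A and B we may therefore delete the other nodes and assume that every $\pi_i>0$.

### A. Proof of Proposition 1

The *$k$-jet* of a function at $x$ is its Taylor expansion to order $k$.

**Lemma 1.** There is $J$ for which the following hold.

(a) For every $g\in C^3(\mathcal M)$ there are functions $b_0,\dots,b_J$ with $\|b_j\|_{C^1}\le C\|g\|_{C^3}$ such that $\sum_j\lambda_jb_j\phi_j=\mathcal Lg$ and
$$\Big|g(y)-g(x)-\sum_jb_j(x)\big(\phi_j(y)-\phi_j(x)\big)\Big|\le C\|g\|_{C^3}|x-y|^3.$$

(b) There are smooth functions $a_0,\dots,a_J$ such that $\sum_j\lambda_ja_j\phi_j=0$ and
$$\sum_ja_j(x)\big(\phi_j(y)-\phi_j(x)\big)\ge\tfrac12|x-y|^4.$$

*Proof.* Eigenfunction expansions of smooth functions converge in every $C^k$. Hence, for each $x$, some finite span of eigenfunctions realizes all 3-jets at $x$. This condition is open in $x$, so by compactness one finite span $\mathcal B$ works everywhere. The surjective bundle maps from $\mathcal M\times\mathcal B$ to 2-jets and to 3-jets have smooth linear right inverses.

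For (a), use the first right inverse to choose $\sum_jb_j(x)\phi_j$ with the same 2-jet at $x$ as $g$. Apply Taylor's theorem, noting that geodesic and Euclidean distances are comparable.

For (b), truncate the eigenfunction expansion of $y\mapsto|x-y|^4$. The truncations converge in $C^4$, uniformly in $x$, so their 3-jets at $x$ tend to zero. Cancel these jets with the second right inverse. The result $K(x,y)=\sum_ja_j(x)\phi_j(y)$ differs from $|x-y|^4$ by a function of $y$ with zero 3-jet at $x$ and arbitrarily small $C^4$ norm. For a long enough truncation, $K(x,y)\ge\frac12|x-y|^4$. Both $K$ and $\mathcal L_yK$ vanish at $y=x$, which gives (b). ∎

We may assume $0<\epsilon\le1$. Set $t=\epsilon$ in the undirected case and $t=\epsilon^{2/3}$ in the general case. Then $\epsilon\le t\le1$, and it suffices to prove $t\ge cn^{-2/d}$.

Start the random walk from $\pi$. Let $I,I'$ be its nodes at times $0$ and $t$, and put
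$$\xi=x_I,\qquad\xi'=x_{I'},\qquad\gamma=\big(\mathbb E|\xi-\xi'|^4\big)^{1/4},\qquad\mathbf Q=e^{-t\mathbf L}.$$
The adjoint of $\mathbf Q$ for the inner product weighted by $\pi$ is $[\mathbf Q^*\mathbf v]_i=\mathbb E[v_I\mid I'=i]$. Jensen's inequality gives
$$\|(\mathbf Q^*-\mathbf I)\mathbf Pb\|\le\big(\mathbb E|b(\xi)-b(\xi')|^2\big)^{1/2}\le C\|b\|_{C^1}\gamma.\tag{2}$$

**Step 1: increments of eigenfunctions.** By (1), $\|\mathbf L\mathbf v_j\|\le C$, so $\|e^{-s\mathbf L}\mathbf v_j-\mathbf v_j\|\le Cs$. Using (1) again and $\epsilon\le t$,
$$(\mathbf Q-\mathbf I)\mathbf v_j=-\int_0^te^{-s\mathbf L}\mathbf L\mathbf v_j\,ds=-t\lambda_j\mathbf P\phi_j+O(t^2)$$
in the norm $\|\cdot\|$. Therefore
$$(\mathbf Q-\mathbf I)\mathbf P\phi_j=-t\lambda_j\mathbf P\phi_j+(\mathbf Q-\mathbf I)(\mathbf P\phi_j-\mathbf v_j)+O(t^2).\tag{3}$$
In particular, $\|(\mathbf Q-\mathbf I)\mathbf P\phi_j\|\le Ct$. Pairing (3) with $\mathbf Pb$ gives
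$$\Big|\mathbb E\,b(\xi)\big[\phi_j(\xi')-\phi_j(\xi)+t\lambda_j\phi_j(\xi)\big]\Big|\le\epsilon\|(\mathbf Q^*-\mathbf I)\mathbf Pb\|+Ct^2\|b\|_\infty.\tag{4}$$

**Step 2: the bound $\gamma\le C\sqrt t$.** Take $b=a_j$ in (4) and sum over $j$. Lemma 1(b) yields
$$\gamma^4\le Ct^2+C\epsilon\max_j\|(\mathbf Q^*-\mathbf I)\mathbf Pa_j\|.\tag{5}$$
In the general case $\epsilon=t^{3/2}$, so (2) and (5) give $\gamma^4\le Ct^2+Ct^{3/2}\gamma$. Hence $\gamma\le C\sqrt t$.

In the undirected case $\mathbf Q^*=\mathbf Q$. Apply Lemma 1(a) to $g=a_j$, and bound its remainder by $C|x-y|^2$. Taking expectations conditional on $I$ gives
$$\|(\mathbf Q-\mathbf I)\mathbf Pa_j\|\le C\sum_k\|(\mathbf Q-\mathbf I)\mathbf P\phi_k\|+C\gamma^2\le C(t+\gamma^2).$$
Since $\epsilon=t$, (5) becomes $\gamma^4\le Ct^2+Ct\gamma^2$. Again $\gamma\le C\sqrt t$. This is the only use of symmetry in the proof.

**Step 3: stationarity.** Let $g\in C^3$. Since $\xi$ and $\xi'$ have the same law, $\mathbb E[g(\xi')-g(\xi)]=0$. Expand this difference by Lemma 1(a), and apply (4) and (2) with $b=b_j$. We obtain
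$$t\,|\mathbb E\,\mathcal Lg(\xi)|\le C\|g\|_{C^3}(\epsilon\gamma+t^2+\gamma^3).$$
By Step 2,
$$\Big|\sum_i\pi_i\mathcal Lg(x_i)\Big|\le C\sqrt t\,\|g\|_{C^3}.\tag{6}$$

**Step 4: a function that detects the nodes.** Let $r=c_1n^{-1/d}\le1$, where $c_1$ is small enough that any $n$ balls of radius $3r$ have total $\mu$-measure at most $1/2$. In $\mathbb R^N$, mollify the indicator of the $2r$-neighborhood of the nodes at scale $r$. The restriction $F$ to $\mathcal M$ satisfies
$$F(x_i)=1,\qquad\int F\,d\mu\le\tfrac12,\qquad\|F\|_{C^k}\le C_kr^{-k}.$$
Let $g$ be the mean-zero solution of $\mathcal Lg=F-\int F\,d\mu$. The Schauder estimates give $\|g\|_{C^{2,1/2}}\le Cr^{-1/2}$ and $\|g\|_{C^{3,1/2}}\le Cr^{-3/2}$. By interpolation,
$$\|g\|_{C^3}\le C\|g\|_{C^{2,1/2}}^{1/2}\|g\|_{C^{3,1/2}}^{1/2}\le C/r.$$
Now (6) gives $1/2\le C\sqrt t/r$, so $t\ge cn^{-2/d}$. ∎

### B. Proof of Theorem 1

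Take $f^j=a+b\phi_j$, with constants $a$ and $b>0$ chosen so that all values lie in the interval of the hypothesis. Both $\mathbf h(\mathcal L)$ and $\mathbf h(\mathbf L)$ are averaging operators, so they preserve constants and this interval. Hence
$$\eta:=\max_{j\le J}\big\|\mathbf h(\mathbf L)\mathbf P\phi_j-\hat h(\lambda_j)\mathbf P\phi_j\big\|\le\frac{\|\mathbf E_n\|}{c_0b}.$$
By Proposition 1, it suffices to establish (1) with $\epsilon=C\eta$.

In part 1, $\mathbf L$ is self-adjoint and positive semidefinite for the inner product weighted by $\pi$. The function $\hat h$ is decreasing, and on $(0,\lambda_J+1]$,
$$|\hat h'|\ge\beta:=\int te^{-t(\lambda_J+1)}\,\tilde h(dt)>0.$$
Thus $|\hat h(s)-\hat h(\lambda_j)|$ is at least $\beta|s-\lambda_j|$ for $0\le s\le\lambda_J+1$, and at least $\beta$ for larger $s$. Let $\mathbf v_j$ be the projection of $\mathbf P\phi_j$ onto the eigenvectors of $\mathbf L$ with eigenvalue at most $\lambda_J+1$. The spectral theorem gives (1) with $\epsilon=\eta/\beta$.

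In part 2, $\mathbf h(\mathbf L)=(\mathbf I+\mathbf L)^{-1}$. Put $\mathbf v_j=(1+\lambda_j)(\mathbf I+\mathbf L)^{-1}\mathbf P\phi_j$. Then
$$\|\mathbf v_j-\mathbf P\phi_j\|\le(1+\lambda_j)\eta,\qquad\mathbf L\mathbf v_j-\lambda_j\mathbf v_j=(1+\lambda_j)(\mathbf P\phi_j-\mathbf v_j),$$
which gives (1). ∎

### C. From Laplacians to Networks

**Lemma 2.** Fix $k$. Suppose a linear map $\mathbf J:C^\infty(\mathcal M)\to\mathbb R^n$ satisfies, for all $u$,
$$\|\mathbf Ju-\mathbf Pu\|_\infty+\|\mathbf L\mathbf Ju-\mathbf P\mathcal Lu\|_\infty\le\eta\,\|\nabla u\|_{C^k}.\tag{7}$$
Then $\|\mathbf E_n\|_\infty\le C\eta$ for every smooth network and smooth input.

*Proof.* Let $u$ be smooth and $u_t=e^{-t\mathcal L}u$. The spectral gap and Sobolev embedding give $\|\nabla u_t\|_{C^{k+2}}\le C_ue^{-\lambda_1t}$. By (7), the vector
$$(\partial_t+\mathbf L)\mathbf Ju_t=(\mathbf L\mathbf J-\mathbf P\mathcal L)u_t-(\mathbf J-\mathbf P)\mathcal Lu_t$$
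has maximum norm at most $C_u\eta e^{-\lambda_1t}$. Duhamel's formula and contractivity give $\|e^{-t\mathbf L}\mathbf Ju-\mathbf Ju_t\|_\infty\le C_u\eta$ for all $t\ge0$. By (7) we may replace $\mathbf J$ by $\mathbf P$ in this bound. Integrating against $|\tilde h|$ gives
$$\|\mathbf h(\mathbf L)\mathbf Pu-\mathbf P\mathbf h(\mathcal L)u\|_\infty\le C_{u,\tilde h}\,\eta.\tag{8}$$

Manifold filters are bounded on every Sobolev space, so all features of the MNN are smooth and (8) applies to them. Each graph filter has operator norm at most the total variation of $\tilde h$. Consequently all arguments of $\sigma$ lie in a compact interval independent of the graph, on which $\sigma$ is Lipschitz. The error $e_l$ after layer $l$ therefore satisfies $e_l\le C(e_{l-1}+\eta)$, with $e_0=0$. ∎

### D. Proof of Theorem 2

We use the following published result.

**Theorem 4 (Gariboldi and Gigante [14]).** On a compact, connected, oriented Riemannian $d$-manifold without boundary, there is a constant $C_{\mathcal M}$ with the following property. Whenever $\omega\ge1$ and $n\ge C_{\mathcal M}\omega^d$, there are $n$ points such that $\frac1n\sum_i\phi(x_i)=\int\phi\,d\mu$ for every eigenfunction $\phi$ with eigenvalue at most $\omega^2$.

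If $\mathcal M$ is not orientable, apply this to its orientation cover and project the points.

Choose such points with $\omega=2/R$, where $R=2(C_{\mathcal M}/n)^{1/d}\le1$. Fix a nonzero radial Schwartz function $\kappa\ge0$ on $\mathbb R^N$ whose Fourier transform is supported in the unit ball. For example, square the Fourier transform of a real radial bump supported in the ball of radius $1/2$. Define
$$w_{ij}=\frac{\operatorname{vol}(\mathcal M)}{c_\kappa nR^{d+2}}\,\kappa\Big(\frac{x_j-x_i}R\Big),\qquad c_\kappa=\frac1{2d}\int_{\mathbb R^d}|z|^2\kappa(z)\,dz.$$
We verify (7) with $\mathbf J=\mathbf P$ and $\eta=CR^2$.

**Step 1: from sums to integrals.** Let $\theta(y)=\zeta\cdot y/R$ with $|\zeta|\le1$, and let $\lambda_j>4/R^2$. Then $|\nabla\theta|^2\le\lambda_j/4$, and each derivative of $\theta$ is $O(\lambda_j^{1/2})$. For smooth $g$, put $b=g/(\lambda_j-|\nabla\theta|^2)$. Direct calculation gives
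$$(\lambda_j-\mathcal L)(e^{\mathrm i\theta}b)=e^{\mathrm i\theta}(g-g_1),\qquad g_1=\mathcal Lb+\mathrm ib\,\mathcal L\theta-2\mathrm i\langle\nabla\theta,\nabla b\rangle,$$
with $\|g_1\|_{C^k}\le C_k\lambda_j^{-1/2}\|g\|_{C^{k+2}}$. The left side is orthogonal to $\phi_j$, so $e^{\mathrm i\theta}g$ and $e^{\mathrm i\theta}g_1$ have the same $j$-th coefficient. Iterating $p$ times,
$$\Big|\int e^{\mathrm i\theta}g\,\phi_j\,d\mu\Big|\le C_p\lambda_j^{-p/2}\|g\|_{C^{2p}}.$$

The eigenvalue counting function and the norms $\|\phi_j\|_\infty$ grow at most polynomially in the eigenvalue. Our points integrate the eigenfunctions with $\lambda_j\le4/R^2$ exactly. For $p$ large, they therefore integrate $e^{\mathrm i\theta}g$ with error at most $CR^{d+4}\|g\|_{C^{2p}}$.

By Fourier inversion, the same bound holds for $y\mapsto\kappa((y-x_i)/R)\,g(y)$. Taking $g=u(x_i)-u$ gives
$$[\mathbf L\mathbf Pu]_i=\frac1{c_\kappa R^{d+2}}\int\kappa\Big(\frac{y-x_i}R\Big)\big(u(x_i)-u(y)\big)\,d\mathrm{vol}(y)+O\big(R^2\|\nabla u\|_{C^{2p}}\big).$$

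**Step 2: expanding the integral.** Write $x=x_i$. Since $\kappa$ decays rapidly, we may insert a smooth cutoff to a small fixed geodesic ball around $x$, at a cost within the error above. Let $\nu$ be this cutoff times the volume density in normal coordinates, so that $\nu(0)=1$ and $\nabla\nu(0)=0$. The main term becomes $G(R)/(c_\kappa R^2)$, where
$$G(R)=\int_{T_x\mathcal M}\kappa\Big(\frac{\exp_x(Rz)-x}R\Big)\big(u(x)-u(\exp_x(Rz))\big)\,\nu(Rz)\,dz.$$

The integrand extends smoothly to $R\le0$ and is invariant under $(R,z)\mapsto(-R,-z)$. Thus $G$ is even, and $G(0)=0$. On the support of the integrand, the argument of $\kappa$ has norm at least $|z|/2$. Differentiating in $R$ introduces only polynomial factors in $z$, so $|G^{(4)}|\le C\|\nabla u\|_{C^3}$.

At $R=0$, the $R$-derivative of the argument of $\kappa$ is normal to $\mathcal M$, while $\nabla\kappa(z)$ is tangent. The kernel factor therefore has zero first derivative there, and
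$$\tfrac12G''(0)=-\tfrac12\int\kappa(z)\,\nabla^2u(x)[z,z]\,dz=c_\kappa\mathcal Lu(x).$$
Hence $G(R)=c_\kappa R^2\mathcal Lu(x)+O(R^4\|\nabla u\|_{C^3})$. Lemma 2 completes the proof. ∎

### E. Proof of Theorem 3

We design a walk that leaves a hub through concentric shells and whose errors cancel over the trip. We then place this walk on the point cloud.

**Step 1: a cancellation in flat space.** Let $\mathcal P$ be the space of polynomials of degree at most four on $\mathbb R^d$, with a fixed norm. Let $\Delta=\sum_a\partial_a^2$. Put $m=d+2$ and $s_k=k$ for $0\le k<m$. The number $s_m\ge m$ is chosen in Lemma 3. For $1\le k\le m$, define the shell
$$\Omega_k=\big\{y:\ \big||y|^2-s_k\big|<\tfrac13\big\}.$$

For $q\in\mathcal P$, let $q^{[s]}\in\mathcal P$ be the harmonic polynomial that agrees with $q$ on the sphere $|y|^2=s$. Define
$$T_kq=\frac32\int_{s_k-1/3}^{s_k+1/3}q^{[s]}\,ds,\qquad A_kq=(T_kq)(0),\qquad A_0q=q(0).$$
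For $k\ge1$, $A_k$ is expectation under the rotation-invariant law for which $|y|^2$ is uniform with mean $s_k$ and variance $v=1/27$. Finally, for $0\le k<m$, put
$$\tau_k(y)=\frac{s_{k+1}-|y|^2}{2d},\qquad D_kq=T_{k+1}q-q-\tau_k\Delta q\in\mathcal P.$$

**Lemma 3.** Each $D_k$ vanishes on polynomials of degree at most two, and $A_kT_{k+1}=A_{k+1}$. Moreover, $s_m\ge m$ can be chosen so that
$$\sum_{k=0}^{m-1}A_kD_kq=0\qquad\text{for all }q\in\mathcal P.\tag{9}$$

*Proof.* The operator $D_k$ annihilates harmonic polynomials and $|y|^2$, which gives the first claim. The second is the mean value property.

The functional in (9) is $O(d)$-invariant and vanishes on quadratics. It therefore suffices to test $q=|y|^4$, for which $\Delta q=4(d+2)|y|^2$. By telescoping, the value is
$$s_m^2+v-\frac{2(d+2)}d\sum_{k=1}^{m-1}\big[s_k(s_{k+1}-s_k)-v\big].$$
This tends to $+\infty$ as $s_m\to\infty$. At $s_m=m=d+2$ it equals
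$$m^2+v-m\,\frac{d+1}d\,(m-2v)<v-m(1-2v)<0.$$
So it has a zero with $s_m>m$. ∎

**Step 2: nonnegative weights.**

**Lemma 4.** There is $\delta\in(0,1)$, depending only on $d$, with the following property. Let $0\le k<m$ and $|y|^2\le s_k+1/3$. Let $Y\subset\Omega_{k+1}$ meet every open ball of radius $\delta$ contained in $\Omega_{k+1}$. Then every linear functional on $\mathcal P$ within distance $\delta$ of $q\mapsto T_{k+1}q(y)$ is a nonnegative combination of evaluations at no more than $\binom{d+4}4$ points of $Y$.

*Proof.* The point $y$ lies strictly inside all the spheres that define $T_{k+1}$. By the Poisson formula, $T_{k+1}q(y)$ is the integral of $q$ against a positive density on $\Omega_{k+1}$. It is thus strictly positive for every nonzero $q$ that is nonnegative on $\Omega_{k+1}$.

By the separation theorem, this functional is interior to the convex cone generated by evaluations on $\Omega_{k+1}$. It is then interior to a simplex whose vertices are finite nonnegative combinations of evaluations. This remains true after small changes to the functional and to the finitely many evaluation points. Compactness of the set of $y$ gives a uniform $\delta$. Carathéodory's theorem for cones reduces the number of points to $\dim\mathcal P=\binom{d+4}4$. ∎

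**Step 3: charts from the point cloud.** Put $r_0=\sqrt{s_m+1}$ and $R=\Lambda\rho$. Here $\Lambda$ is a large constant depending only on $d$. After fixing it, we take $\rho_0$ small.

For $x\in X$, consider the patch of $\mathcal M$ within distance $3r_0R$ of $x$. Choose a $d$-plane through $x$ that minimizes the largest distance to the nodes in this patch. The tangent plane achieves $O(R^2)$. For an orthonormal tangent basis $(e_a)$, the patch contains a node within $\rho+O(R^2)$ of each point $x+Re_a$. For large $\Lambda$, the chosen plane therefore makes an angle $O(R)$ with the tangent plane.

Use as coordinate $y$ the projection onto the chosen plane, centered at $x$ and divided by $R$. The rescaled patch lies on the graph of a function $\psi$ on $|y|\le3r_0$ with
$$\nabla\psi=O(R),\qquad\nabla^j\psi=O(R^{j-1})\quad(2\le j\le5).$$
Every point with $|y|\le r_0$ is within $1/\Lambda$ of the coordinate of a node in the patch.

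Fit a polynomial $\hat\psi$ of degree at most four to $\psi$ by minimizing the largest error at these nodes. The Taylor polynomial achieves $O(R^4)$. For large $\Lambda$, the values at the nodes control the norm on $\mathcal P$, so $\|\hat\psi-\psi\|_{C^2}=O(R^4)$.

Let $\Delta_R$ and $\hat\Delta$ be the operators $\operatorname{div}\nabla$ for the metrics $I+\nabla\psi^\top\nabla\psi$ and $I+\nabla\hat\psi^\top\nabla\hat\psi$. The first represents $-R^2\mathcal L$, and the second is computed from the data. Neither has a zeroth-order term, and their coefficients satisfy
$$\hat\Delta-\Delta=O(R^2),\qquad\hat\Delta-\Delta_R=O(R^4).\tag{10}$$

**Step 4: the graph.** Let the set $B$ of *hubs* be a maximal $(\delta R/2)$-separated subset of $X$. For $\Lambda>2/\delta$, the hubs meet every $\delta$-ball contained in $\Omega_m$, in every chart.

Fix a grid of cubes of diameter $\delta/2$ in $\mathbb R^d$. For each hub $x$, each $1\le k<m$, and each grid cube contained in $\Omega_k$, select a previously unused node of $X\setminus B$ whose coordinate in the chart of $x$ lies in that cube. The selected nodes form *level $k$ of $x$*. They meet every $\delta$-ball contained in $\Omega_k$.

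This selection is always possible. Each cube contains at least $c(\delta\Lambda)^d$ nodes, with $c$ depending only on $d$. For small $R$, separation bounds the number of hubs within $6r_0R$ of $x$ by a constant depending only on $d$. Each hub uses a number of nodes that also depends only on $d$. For large $\Lambda$, no cube is exhausted.

Level $0$ of a hub is the hub itself, and level $m$ is the set of hubs in $\Omega_m$. Any remaining node is treated as a node of level $m-1$, located at $y=0$ in its own chart.

Let node $i$ have level $k<m$ and coordinate $y_i$. By Lemma 4 and (10), for small $R$ there are numbers $p_{ij}\ge0$, supported on at most $\binom{d+4}4$ nodes of level $k+1$ in the same chart, such that
$$\sum_jp_{ij}q(y_j)=T_{k+1}q(y_i)+\tau_k(y_i)\,(\hat\Delta-\Delta)q(y_i)\qquad(q\in\mathcal P).\tag{11}$$
Taking $q=1$ gives $\sum_jp_{ij}=1$. Define
$$t_i=R^2\tau_k(y_i)\ge\frac{R^2}{3d},\qquad w_{ij}=\frac{p_{ij}}{t_i}.$$
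The construction has used only $X$, $d$ and $\rho$.

**Step 5: the defects.** Let $u$ be smooth with $\|\nabla u\|_{C^4}\le1$. Define its defect at node $i$ by
$$e_i=\sum_jp_{ij}u(x_j)-u(x_i)+t_i\mathcal Lu(x_i).$$
In a given chart, let $q\in\mathcal P$ be the Taylor polynomial of $u$ at $y=0$. Derivatives of $u$ of order $1\le j\le5$ are $O(R^j)$, so $\|u-q\|_{C^2}=O(R^5)$. By (10), $-R^2\mathcal Lu=\hat\Delta q+O(R^5)$. For a node of level $k$, (11) now gives
$$e_i=D_kq(y_i)+O(R^5),\qquad\|D_kq\|=O(R^3).\tag{12}$$
The second bound holds because $D_k$ annihilates the terms of $q$ of degree at most two.

Start the chain with transition probabilities $p_{ij}$ at a hub, and let $I_k$ be its node after $k<m$ steps. This node belongs to level $k$ of that hub. By (10), (11) and $A_kT_{k+1}=A_{k+1}$, induction on $k$ gives
$$\mathbb E\,g(y_{I_k})=A_kg+O(R^2\|g\|)\qquad(g\in\mathcal P).$$
Apply this with $g=D_kq$, and use (12) and (9). We obtain
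$$\sum_{k=0}^{m-1}\mathbb E\,e_{I_k}=\sum_{k=0}^{m-1}A_kD_kq+O(R^5)=O(R^5).\tag{13}$$

**Step 6: the correction.** Set $\chi_i=0$ at hubs. At all other nodes, define
$$\chi_i=e_i+\sum_jp_{ij}\chi_j$$
by descending recursion on the level. The vector $\boldsymbol\chi$ is linear in $u$, and $\|\boldsymbol\chi\|_\infty=O(R^3)$ by (12). Put $\mathbf Ju=\mathbf Pu+\boldsymbol\chi$. At every node,
$$t_i\big(\mathcal Lu(x_i)-[\mathbf L\mathbf Ju]_i\big)=e_i+\sum_jp_{ij}\chi_j-\chi_i.$$
The right side is zero away from the hubs. At a hub it equals the left side of (13), and so is $O(R^5)$. Since $t_i\ge R^2/(3d)$, condition (7) holds with $k=4$ and $\eta=CR^3=C\Lambda^3\rho^3$. Lemma 2 completes the proof. ∎

### F. Proof of Proposition 2

Put $m=\lfloor n^{4\alpha}\rfloor$ and $n'=\lfloor n/m\rfloor$. Take points $z_1,\dots,z_{n'}$ from Theorem 4 with $\omega=(n'/C_{\mathcal M})^{1/d}$. Let $p(x,y)>0$ be the smooth kernel of $e^{-\mathcal L}$ with respect to $\mu$, and define the stochastic matrix
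$$S_{ab}=\frac{p(z_a,z_b)}{\sum_{b'}p(z_a,z_{b'})}.$$
Eigenfunction coefficients of smooth functions decay faster than any power, and $n'$ grows as a positive power of $n$. For smooth $u$ it follows that
$$\max_a\Big|\sum_bS_{ab}u(z_b)-e^{-\mathcal L}u(z_a)\Big|\le C_u/n.$$

The graph has nodes $(a,k)$ for $0\le k<m$, with $(a,k)$ located at $z_a$. For $k<m-1$, join $(a,k)$ to $(a,k+1)$ with weight $m$. Join $(a,m-1)$ to each $(b,0)$ with weight $mS_{ab}$. The index $k$ advances cyclically at rate $m$, so it is uniform under $\pi$.

In unit time, the walk makes a Poisson number $Z$ of jumps, with mean $m$. Starting from index $k$, it applies the matrix $S$ exactly $\lfloor(k+Z)/m\rfloor$ times. Let $\theta_k$ be the probability that this number differs from one. For each value of $Z$, at most $|Z-m|$ starting indices fail, so
$$\frac1m\sum_k\theta_k^2\le\frac1m\sum_k\theta_k\le\frac{\mathbb E|Z-m|}m\le m^{-1/2}.$$
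The error of the filter $e^{-\mathcal L}$ at node $(a,k)$ is at most $2\|u\|_\infty\theta_k+C_u/n$. Hence
$$\|e^{-\mathbf L}\mathbf Pu-\mathbf Pe^{-\mathcal L}u\|\le C_u(m^{-1/4}+n^{-1})\le C_un^{-\alpha}.$$
Telescoping and contractivity extend this bound to every unit-step filter. The induction over layers in Lemma 2, now in the norm $\|\cdot\|$, gives $\|\mathbf E_n\|\le Cn^{-\alpha}$. ∎
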